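# The Price of Zero Effective Width: Conformant Plans for Sorting with Binary and Ternary Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformant problem of large width can sometimes be reformulated so that $K_0$, the cheapest translation into classical planning, solves it. The example given by Palacios and Geffner is the synthesis of sorting networks, where binary predicates suffice. We ask what this costs in plan length. Optimal plans for $n$ inputs have $\Theta(n\log n)$ comparators. With binary predicates and one comparator per action, the best that $K_0$ can achieve is exactly $n(n-1)/2$. If an action may apply any set of disjoint comparators, binary predicates still require $\Omega(\log^2 n/\log\log n)$ actions, which nearly matches the depth of Batcher's networks. Our main result is that with ternary predicates, and one action that performs resolution on them, $K_0$ admits plans of length $O(n\log n\log\log n)$. It follows that there are sorting networks of this size whose correctness has resolution proofs of constant width.

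## 1. Introduction

A conformant plan is an action sequence that reaches the goal from every possible initial state. Palacios and Geffner (2009) compute such plans through translations $K_i$ into classical planning, which are polynomial for fixed $i$ and complete for problems of width at most $i$. A translation can be solvable without being complete, and they call the least $i$ for which $K_i(P)$ is solvable the *effective width* of $P$.

Their example is the construction of a sorting network. With one fluent per input bit, the problem has width $n$ and $K_1$ fails on it. With predicates that compare two entries, the width is still maximal, but the effective width drops to zero.

An incomplete translation discards plans, and it may discard all the short ones. We therefore ask how long the surviving plans are, and how the answer depends on the arity of the predicates. Sorting is a good test because the optimum is known: $\Theta(n\log n)$ comparators in $\Theta(\log n)$ parallel layers, attained by the AKS networks (Ajtai, Komlós, & Szemerédi, 1983). We obtain the following bounds.

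| Predicates | Actions | Shortest plan under $K_0$ | Optimum |
|---|---|---|---|
| binary | single comparators | $n(n-1)/2$ | $\Theta(n\log n)$ |
| binary | arbitrary layers | $\Omega(\log^2 n/\log\log n)$ and $O(\log^2 n)$ | $\Theta(\log n)$ |
| ternary | single comparators and resolution | $O(n\log n\log\log n)$ | $\Theta(n\log n)$ |

The last line is the main result. The analysis of the AKS networks counts misplaced elements in large sets, whereas a ternary predicate sees only three wires at one instant. Our plans bridge this gap by using a small fraction of the data as scratch space for their own correctness proof. The bounds are asymptotic and inherit the large constants of the AKS networks.

Section 2 defines the problems. Sections 3 and 4 deal with binary predicates, and Section 5 with ternary ones. Related work and a summary follow in Sections 6 and 7. The proofs are in the appendix.

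## 2. The Problem Sort-$k$-$n$

### 2.1 Syntax

There are $n$ *wires* $x_1,\dots,x_n$, each holding an unknown bit. We use one letter for a wire and its bit. For distinct wires $u,v$, the *comparator* $cmp(u,v)$ puts $u\wedge v$ on $u$ and $u\vee v$ on $v$. A *layer* is a set of comparators on disjoint wires. A sequence of comparators that always achieves $x_1\le\dots\le x_n$ is a *sorting network*; it then sorts arbitrary numbers as well (Knuth, 1998).

A *$k$-clause* is a non-empty, non-tautologous clause over the wires with at most $k$ literals. We often write clauses as inequalities: $u\le v$ is $\neg u\vee v$, the inequality $u\wedge v\le w$ is one 3-clause, and $u\vee v\le w$ is a pair of 2-clauses.

The *regression* $reg_a(c)$ of a clause $c$ through a comparator $a$ is the set of prime implicates of the condition that $c$ will hold after $a$. It has at most two members. For example, if $a=cmp(u,v)$ and $d$ mentions neither wire, then $d\vee u$ regresses to $\{d\vee u,\ d\vee v\}$, and $d\vee v$ regresses to $\{d\vee u\vee v\}$.

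**Definition 1** (Sort-$k$-$n$). For $k\ge2$, the conformant problem Sort-$k$-$n$ has a fluent $[c]$ for each $k$-clause $c$. The initial situation says only that $[c]$ has the value of $c$ under the bits $[x_1],\dots,[x_n]$. The goals are $[x_i\le x_{i+1}]$ for $i<n$. The actions have no preconditions, and their rules are as follows.

- For a comparator $a$ and a $k$-clause $c$ with $reg_a(c)=\{c_1,\dots,c_r\}$, there is a rule $a:[d_1],\dots,[d_r]\to[c]$ for every choice of $k$-clauses $d_i\subseteq c_i$. For each $i$ there is also a rule with effect $\neg[c]$, whose conditions are $\neg[d]$ for all $k$-clauses $d\subseteq c_i$.
- The action *resolve* has the rules $[c_1],[c_2]\to[c]$, where $c$ is a resolvent of $c_1$ and $c_2$ and all three are $k$-clauses.

The problem has polynomial size for fixed $k$. Its rules keep each fluent equal to the value of its clause, and conflicting rules have complementary conditions. The action *resolve* changes no real state. It is an instance of the deductive action for static disjunctions used by Palacios and Geffner, and we count it in the length of a plan. For $k=2$, the fluent $[x_i\le x_j]$ plays the role of their predicate $less(i,j)$.

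### 2.2 What $K_0$ Knows

The classical problem $K_0(P)$ has a fluent $KL$ for each literal $L$ of $P$, initially true when $L$ is a unit clause of the initial situation. Goals and preconditions $L$ become $KL$. A rule $C\to L$ yields two rules: one adds $KL$ if all of $C$ is known, and one deletes $K\neg L$ unless some member of $C$ is known to be false. Every plan for $K_0(P)$ is a conformant plan for $P$.

We call a clause $c$ *known* if $K[d]$ holds for some $d\subseteq c$.

**Proposition 2.** *In $K_0($Sort-$k$-$n)$, a $k$-clause $c$ is known after a comparator $a$ if all of $reg_a(c)$ is known before it. The action resolve preserves known clauses, and makes known every $k$-clause that is a resolvent of two known $k$-clauses.*

As an illustration, consider the optimal network for four wires:
$$cmp(x_1,x_2),\ cmp(x_3,x_4),\ cmp(x_1,x_3),\ cmp(x_2,x_4),\ cmp(x_2,x_3).$$
After three steps $x_3\le x_2\vee x_4$ must hold, although neither $x_3\le x_2$ nor $x_3\le x_4$ must. For $k=3$ this clause is known, and the fourth step turns it into $x_3\le x_4$. For $k=2$ it is lost, and the network is not a plan for the translation.

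## 3. Binary Predicates

Our lower bounds do not depend on the particular rules of Definition 1.

**Definition 3** (Binary Encoding). A *binary encoding* of sorting is a consistent conformant problem in which

- each fluent is a Boolean function of at most two wires,
- the possible initial states are those given by the $2^n$ bit vectors,
- each action transforms the state given by any bit vector according to a fixed, possibly empty, layer, and
- the goal holds only for sorted vectors.

The encoding is *sequential* if each of these layers has at most one comparator.

Knowledge in such an encoding amounts to a partial order $Q$ on the wires. A bit vector *respects* $Q$ if it satisfies all the inequalities in $Q$.

**Definition 4** (Progression). The *progression* of $Q$ through a layer $\lambda$ is the relation $Q_\lambda$ that contains $u\le v$ when this inequality holds after applying $\lambda$ to any vector that respects $Q$.

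This is again a partial order. For antisymmetry, label the wires with distinct numbers that respect $Q$, and note that $\lambda$ permutes the labels and commutes with thresholding.

**Proposition 5.** *If $\pi$ is a plan for the $K_0$ translation of a binary encoding, then progression through the layers of $\pi$ turns the order with no comparable pairs into a total order.*

**Proposition 6.** *Let $Q$ be a partial order on some of the wires that is known in $K_0($Sort-$k$-$n)$. Let a layer $\lambda$ on these wires be executed one comparator at a time. If $k\ge3$, or if $\lambda$ is a single comparator, then $Q_\lambda$ is known afterwards.*

Progression through a single comparator adds at most one comparable pair, which settles the sequential case.

**Theorem 7.** *Every plan for the $K_0$ translation of a sequential binary encoding has at least $n(n-1)/2$ comparators. In $K_0($Sort-2-$n)$ this length is attained.*

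## 4. Binary Predicates with Parallel Actions

In the four-wire example nothing is lost if the third and fourth comparators form one action. Let *layered* Sort-2-$n$ have an action for every layer, with rules obtained from regression as in Definition 1.

**Proposition 8** (Merging). *Two disjoint chains with $m$ wires in all can be turned into one chain by progression through $O(\log m)$ layers. Hence $K_0$ has a plan of length $O(\log^2 n)$ for layered Sort-2-$n$, and a plan of length $O(n\log^2n)$ for Sort-3-$n$.*

These are the bounds of Batcher (1968). No choice of layers improves much on the first.

**Theorem 9.** *If a plan for the $K_0$ translation of a binary encoding has $T$ actions, then it has*
$$\Omega\!\left(\frac{n\log^2 n}{\log(T\log n)}\right)$$
*comparators in total. In particular, $T=\Omega(\log^2 n/\log\log n)$.*

The proof gives each wire a real height. At each of $\Theta(\log n)$ scales, it counts the wires known to lie above a given wire and close to it at that scale. A typical count must grow from $1$ to $n^{\Omega(1)}$. When $T$ is polylogarithmic, the heights can be adjusted so that each comparator makes appreciable progress at only $O(\log\log n)$ scales.

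## 5. Ternary Predicates

In this section, knowledge refers to $K_0($Sort-3-$n)$. A *list* is a set of wires on which a total order is known. To *merge* disjoint lists is to turn their wires into one list, using *resolve* and comparators on those wires.

We allow the constants 0 and 1 as inputs of networks. A comparator with a constant input needs no action, since its outputs are that constant and the other input.

### 5.1 Short Proofs with Unrestricted Formulas

Let LK be the propositional sequent calculus with cut, and MLK its restriction to *monotone* formulas, those built from variables, $\wedge$, $\vee$, 0 and 1. Proofs may reuse lines. We rely on one published result.

**Theorem 10** (Atserias, Galesi, & Pudlák, 2002; Jeřábek, 2011; Buss, Kabanets, Kolokolova, & Koucký, 2020).

1. *There are sorting networks $A_N$ with $N$ inputs and depth $O(\log N)$ with the following property. Let $T_p$ be the monotone formula for the $p$-th largest output, with $T_p=1$ for $p\le0$ and $T_p=0$ for $p>N$. Then the sequents*
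$$T_p(y_1,\dots,y_{i-1},0,y_{i+1},\dots,y_N)\to T_{p+1}(y_1,\dots,y_{i-1},1,y_{i+1},\dots,y_N)$$
*have LK proofs of size $N^{O(1)}$.*
2. *A sequent of monotone formulas with an LK proof of size $s$ has an MLK proof of size $s^{O(1)}$.*

Atserias et al. reduced the second part to the existence of formulas as in the first. Jeřábek obtained them from a sorting network under an assumption about expanders, which Buss et al. proved. We use the following consequence.

**Proposition 11** (Shifting). *For $1\le p$ and $p+M\le q\le N$, the sequent*
$$T_q(1^M,y_1,\dots,y_{N-M})\to T_p(y_1,\dots,y_{N-M},0^M)$$
*has an MLK proof of size $N^{O(1)}$.*

### 5.2 Spare Wires as Auxiliary Variables

To follow such a proof with ternary predicates, we would like a wire for each of its subformulas. Comparators cannot copy a bit. However, the wires of a list are approximate copies of one another, in the sense that they are related by known inequalities.

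Each value in a network is described by a *term*: an unsimplified monotone formula whose leaves are constants or initial contents of wires. Fix a known order on these contents, with 0 at the bottom and 1 at the top. Write $s\preceq t$ if $s$ and $t$ have the same tree and connectives, and each leaf of $s$ is at most the corresponding leaf of $t$. Networks on disjoint wires are *run by height* if all their comparators are executed in order of the height of the terms they produce.

**Proposition 12** (Evaluation). *After networks are run by height, the following hold for their outputs, where $\circ$ is $\wedge$ or $\vee$.*

1. *If $s\preceq t$, then $s\le t$ is known.*
2. *Let $s_1$, $s_2$ and $t=t_1\circ t_2$ be outputs. If $s_i\preceq t_i$ for $i=1,2$, then $s_1\circ s_2\le t$ is known. If $t_i\preceq s_i$ for $i=1,2$, then $t\le s_1\circ s_2$ is known.*

The definitions of the subformulas thus hold only as inequalities between different copies. This turns out to be enough. Given lists $Y_1,\dots,Y_\nu$, an *instance* of a formula replaces each occurrence of $y_i$ by some wire of $Y_i$.

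**Theorem 13** (Simulation). *Let sequents $\alpha_1\to\beta_1,\dots,\alpha_r\to\beta_r$ over $y_1,\dots,y_\nu$ have MLK proofs of total size at most $\sigma$, where $\sigma\ge\nu+2$. Let $Y_1,\dots,Y_\nu$ be disjoint lists of length $J$, a suitable polynomial in $\sigma$. Then there are networks on these wires, with $\sigma^{O(1)}$ comparators, whose outputs include instances $\alpha_i^*$ and $\beta_i^*$ of $\alpha_i$ and $\beta_i$ with the following property. If the networks are run by height, possibly along with networks on other wires, then $\sigma^{O(1)}$ resolve actions make every $\alpha_i^*\le\beta_i^*$ known.*

### 5.3 Merging Many Lists

The polynomial cost of Theorem 13 is paid once and then shared by many copies of $A_N$, whose inputs lie between the spare wires. This lets us shorten the lists in a merging problem.

**Proposition 14** (Reduction). *There is a constant $C$ such that, for $M\ge2$ and $\ell\ge M^C$, merging $M$ lists of length $\ell$ takes $O(M\ell\log\ell)$ actions plus $M$ merges, each of $M$ lists of a common length at most $\ell/M$.*

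Once the lists are too short for this step, we merge them in about $\sqrt M$ groups and then merge the results. Both tasks involve fewer lists, so Proposition 14 applies again. The recursion has depth $O(\log\log n)$.

**Theorem 15** (Main Result). *$K_0($Sort-3-$n)$ has a plan of length $O(n\log n\log\log n)$.*

Describe a network in CNF with a variable for each input and each comparator output, and the usual clauses for $\wedge$ and $\vee$ gates.

**Corollary 16.** *There are sorting networks with $O(n\log n\log\log n)$ comparators for which the clauses saying that the output is sorted have resolution derivations of width at most 5, and hence of polynomial size.*

## 6. Related Work

Sorting networks were used as a conformant benchmark by Bonet and Geffner (2000). The translation $K_0$, effective width and the binary reformulation are due to Palacios and Geffner (2009). They also show that $K_0$ captures the 0-approximation of Baral and Son (1997), so our bounds hold for that semantics too. Later methods handle large width by sampling initial states (Albore, Ramírez, & Geffner, 2011; Grastien & Scala, 2018). We know of no earlier bounds on the length of the plans that survive these reformulations. Fluents for small clauses resemble the fluents for small conjunctions of Haslum (2009).

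Partial orders on wires are a standard tool in network design (Al-Haj Baddar & Batcher, 2011), and the count behind Theorem 7 is elementary and may be folklore. That parallel comparators preserve order between rows goes back to Gale and Karp (1972). The network in Proposition 8 is a Batcher-style merge. Bounds of the same form as Theorem 9 were proved for Shellsort networks by Cypher (1993) and for shuffle-based networks by Plaxton and Suel (1994). Those results restrict the wiring. Ours allows any wiring and restricts the reasoning that establishes correctness.

The work closest to Theorem 15 is that of Jeřábek (2011) and Buss et al. (2020), which we use as a black box. It gives polynomial proofs for networks of size $O(n\log n)$ in systems whose lines contain arbitrary formulas. To our knowledge, no network of size $o(n\log^2n)$ was known to have polynomial resolution proofs, of any width. Our construction borrows three further ideas. Naming subformulas is due to Tseitin (1968). Splitting cases on the number of true variables is central to Atserias et al. (2002). The arrangement in rows and columns and the square-root recursion are in the spirit of Leighton (1985) and Cypher and Plaxton (1993).

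## 7. Summary

Two formulations of one problem can both have effective width zero and yet retain very different plans. For sorting with single comparators, binary predicates make plans longer than optimal by a factor $\Theta(n/\log n)$, while ternary predicates with resolution lose at most a factor $O(\log\log n)$. We leave open whether this last factor is necessary, whether Theorem 15 holds without *resolve*, and whether the $\log\log n$ in Theorem 9 can be removed.

## Appendix A. Proofs

Every comparator fixes the all-0 and all-1 vectors, and these respect every order. So no unit clause is ever known, and a valid inequality between a wire and a constant is trivial.

**Proof of Proposition 2.** If each $c_i\in reg_a(c)$ has a subclause $d_i$ with $K[d_i]$ true, then $a$ adds $K[c]$. Each rule for $\neg[c]$ has some $\neg[d_i]$ among its conditions, so none deletes $K[c]$. The action *resolve* deletes no $K[d]$. If $d_1\subseteq c_1$ and $d_2\subseteq c_2$, then a resolvent of $c_1,c_2$ contains $d_1$, $d_2$, or their resolvent. ∎

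**Lemma A.1.** *A non-tautologous clause holds in all vectors that respect $Q$ iff it contains $\neg u\vee v$ for some $u<v$ in $Q$.*

*Proof.* One direction is clear. For the other, set to 1 exactly the wires that are equal to or above a wire negated in the clause. This vector respects $Q$, so it satisfies a positive literal of the clause. ∎

**Proof of Proposition 5.** Let $Q_t$ be the order after $t$ actions. We show by induction that each vector respecting $Q_t$ satisfies all literals known at time $t$. This is clear for $t=0$.

A literal known at time $t$ is either added by a rule with known conditions, or was known before and has all rules against it blocked by known literals. By induction, it holds in the image of every vector respecting $Q_{t-1}$. These images include the constant vectors, and include a vector with $u=1$, $v=0$ whenever $u\le v$ is not in $Q_t$. So on any two wires, a vector respecting $Q_t$ agrees with some image, and it satisfies the literal.

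At the end of the plan all vectors respecting the order are sorted. By Lemma A.1 the order is total. ∎

**Proof of Proposition 6.** Let $u<v$ in $Q_\lambda$. If $u$ and $v$ share a comparator, then $u$ is its minimum output and the regression of $u\le v$ is empty. Otherwise, at most two comparators of $\lambda$ touch $u$ or $v$. Regressing $u\le v$ through the later one gives 3-clauses. Regressing these through the earlier one gives clauses that hold in all vectors respecting $Q$, and these are known by Lemma A.1. No other comparator of $\lambda$ touches the wires involved, so Proposition 2 gives the claim. For a single comparator, the intermediate 3-clauses are not needed. ∎

**Proof of Theorem 7.** Consider $cmp(u,v)$ and a third wire $z$. By Lemma A.1, $z$ is below the minimum output iff it was below both inputs, and below the maximum output iff it was below at least one. So $z$ is below equally many of the two wires before and after. The same holds for "above", and pairs of other wires are unaffected. The number of comparable pairs therefore grows by one if $u$ and $v$ were incomparable, and is otherwise unchanged. Proposition 5 gives the lower bound.

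For the upper bound, repeatedly apply $cmp(x_i,x_j)$ to an incomparable pair with $i<j$. After $n(n-1)/2$ steps the order is total, and it is known by Proposition 6. It is the goal order because these comparators fix the sorted vectors. ∎

**Proof of Proposition 8.** Write the chains as non-increasing sequences $X$ and $Y$ indexed by all integers, padded with 1s in front and 0s behind. Let the wires of $Y$ and then those of $X$ occupy the indices $1,\dots,m$. If $\Delta$ is the least power of two with $\Delta\ge m$, then
$$X_{i+\Delta}\le Y_i\le X_i\quad\text{for all } i.$$
For $\Delta=2\delta$, one layer forms $X'_i=X_{i+\delta}\vee Y_i$ and $Y'_i=X_{i+\delta}\wedge Y_i$. These sequences are non-increasing. Each of $X_{i+2\delta},Y_{i+\delta}$ is at most each of $X_{i+\delta},Y_i$, so $X'_{i+\delta}\le Y'_i\le X'_i$. All these inequalities follow from the previous ones, so they belong to the progression. When $\Delta=1$, the interleaving $\dots,X_i,Y_i,X_{i+1},\dots$ is a chain.

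Sorting takes $O(\log n)$ rounds of merges. In layered Sort-2-$n$ each progression is known by Lemma A.1 and the argument for Proposition 2. In Sort-3-$n$ it is known by Proposition 6. ∎

**Proof of Theorem 9.** By Proposition 5, the $T$ layers progress to a total order. Put $L=\lfloor\frac12\log_2 n\rfloor$, $\eta=1/(LT)$, and $\varepsilon_j=2^{-j}$ for $1\le j\le L$. Along with the current order $Q$, we maintain an order-preserving real function $\mu$ on the wires, initially zero. Let $U(u)=\{v: u\le v\text{ in }Q\}$, and define
$$W_j(A)=\sum_{v\in A}e^{-\mu(v)/\varepsilon_j},\qquad w_j(u)=e^{\mu(u)/\varepsilon_j}\,W_j(U(u)),\qquad \Psi=\sum_{j,u}\ln w_j(u).$$
Initially $\Psi=0$.

*Updating the heights.* Given a layer $\lambda$, let $\mu'$ result from applying it to the numbers $\mu(u)$. Thresholding shows that $\mu'$ preserves $Q_\lambda$. Define $U'$ and $W'_j$ from $Q_\lambda$ and $\mu'$, and put
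$$\psi_j(u)=-\varepsilon_j\ln W'_j(U'(u)),\qquad \delta=\eta\sum_j\psi_j .$$
Each $\psi_j$ preserves $Q_\lambda$ and lies between $\mu'-\ln n$ and $\mu'$. The new height function is $\mu'+\delta$. If $\rho=\max\mu-\min\mu$, then $\rho+\ln n$ grows by a factor of at most $1+1/T$ per layer. Hence $\rho\le2\ln n$ throughout.

*The gain in one layer.* View an up-set $A$ of $Q$ as a bit vector. Its image $\lambda A$ is an up-set of $Q_\lambda$. Moreover,
$$W'_j(\lambda A)\le W_j(A),\tag{1}$$
because a comparator with exactly one input in $A$ sends that 1 to the output of greater height.

If $\lambda$ does not touch $u$, then $U'(u)\subseteq\lambda U(u)$. Adding $\delta$ can only increase the height difference from $u$ to a wire above it. So $w_j(u)$ does not increase.

Now take $cmp(u,v)\in\lambda$, fix $j$, and put
$$a=W_j(U(u)),\quad b=W_j(U(v)),\quad \xi=W'_j(U'(v)),\quad \zeta=W'_j(U'(u)\setminus U'(v)).$$
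The maximum output $v$ lies in both $\lambda U(u)$ and $\lambda U(v)$. The minimum output $u$ lies in $\lambda(U(u)\cup U(v))$. By (1), $\xi\le\min(a,b)$ and $\xi+\zeta\le a+b$. It follows that
$$\xi^2\le ab\qquad\text{and}\qquad \xi\zeta\le\xi(a+b-\xi)\le ab .$$
Let $z_j=(\delta(v)-\delta(u))/\varepsilon_j$. Every summand of $\delta$ preserves the order, so $z_j\ge\eta\ln((\xi+\zeta)/\xi)$.

Adding $\delta$ multiplies the terms of $w_j(u)$ that come from $U'(v)$ by at most $e^{-z_j}$, and increases no term. Also $\mu'(u)+\mu'(v)=\mu(u)+\mu(v)$. So the product $w_j(u)w_j(v)$ is multiplied by at most
$$\frac{\xi(\zeta+\xi e^{-z_j})}{ab}\le\min\Big(1+e^{-z_j},\ \frac{\xi+\zeta}{\xi}\Big),$$
and its logarithm grows by at most $\min(e^{-z_j},z_j/\eta)$.

Since $z_{j+1}=2z_j$, the scales with $z_j\le\eta$ contribute at most 2 in total, and those with $z_j\ge1$ at most 1. There are at most $\log_2(1/\eta)+1$ other scales, each contributing at most 1. Thus each comparator increases $\Psi$ by at most $\log_2(LT)+4$.

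*The final value.* Fix $j$ and cover the final heights by at most $3\sqrt n\ln n$ disjoint intervals of length $\varepsilon_j$. The order is total, so the $i$-th wire from the top of an interval has $w_j\ge i/e$. An interval with $k$ wires therefore contributes at least $k(\ln k-2)$ to $\sum_u\ln w_j(u)$. By convexity,
$$\sum_u\ln w_j(u)\ \ge\ n\Big(\ln\frac{\sqrt n}{3\ln n}-2\Big).$$
Hence $\Psi=\Omega(n\log^2n)$, which proves the first claim. The second follows because a layer has at most $n/2$ comparators. ∎

**Proof of Proposition 11.** For $i=0,\dots,N-M$, we prove in LK the sequents
$$T_q(1^M,y_1,\dots,y_i,1^{N-M-i})\to T_p(y_1,\dots,y_i,0^{N-i})\qquad(q\ge p+N-i).$$
They are trivial if $p\le0$ or $q>N$, which covers $i=0$. To pass from $i$ to $i+1$, split cases on $y_{i+1}$.

- If it is 1, the sequent for $i,q,p-1$ gives $T_{p-1}(y_1,\dots,y_i,0^{N-i})$. Theorem 10(1) then gives the conclusion.
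- If it is 0, Theorem 10(1) gives $T_{q+1}(1^M,y_1,\dots,y_i,1^{N-M-i})$. The sequent for $i,q+1,p$ then gives the conclusion.

There are $O(N^3)$ non-trivial sequents. The formulas have polynomial size, and substitution and replacement of equivalents have polynomial cost in LK. Take $i=N-M$ and apply Theorem 10(2). ∎

**Proof of Proposition 12.** The comparators that produce terms of height $h$ form a layer. We claim that after it, any two current values $s\preceq t$ satisfy $s\le t$ in the progressed order, which is known by Proposition 6. Such terms have equal height. Either both were present before the layer and are untouched, or both were just produced, by the same connective, from values $s_1\preceq t_1$ and $s_2\preceq t_2$. The claim follows by induction, and gives part 1.

For part 2, suppose $s_i\preceq t_i$. Then $s_i$ is computed before $t$ and, being an output, is not touched again. So both inequalities $s_i\le t_i$ are known when the comparator producing $t$ is executed. Each clause in the regression of a clause of $s_1\circ s_2\le t$ contains one of them, and Proposition 2 applies. If an input is constant, the clauses are trivial or already contain one of them. The other case is dual. ∎

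We prove Theorem 13 in two steps. The first finds a resolution derivation from approximate definitions, and the second carries it out with three literals per clause.

Define *counter terms* for $1\le s\le\nu$ and $1\le g\le\nu+1$ by
$$c_{s,0}=1,\qquad c_{0,g}=0,\qquad e_{s,0}=y_s,$$
$$c_{s,g}=c_{s-1,g}\vee e_{s,g-1},\qquad e_{s,g}=c_{s-1,g}\wedge e_{s,g-1}.$$
They are the values in an insertion network with $\nu(\nu+1)$ comparators. The term $c_{s,g}$ says that at least $g$ of $y_1,\dots,y_s$ are true, and $e_{s,g}$ is the conjunction of $y_s,c_{s-1,1},\dots,c_{s-1,g}$.

Let $\Phi$ consist of the counter terms and all subformulas in the given MLK proofs. It has polynomially many members. Each is an output of a network of polynomial size whose inputs are variables or constants, with repetitions allowed. Let $D\ge1$ be the largest height $ht(\varphi)$ in $\Phi$, and put $E=4D(\nu+1)$.

Introduce an atom $\varphi^j$ for each $\varphi\in\Phi$ and $0\le j\le E$. If $\varphi$ computes a constant function, $\varphi^j$ denotes that constant instead. The *axioms* are the following inequalities for $j<j'$, the last two for $\varphi=\varphi_1\circ\varphi_2$:
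$$\varphi^j\le\varphi^{j'},\qquad \varphi_1^j\circ\varphi_2^j\le\varphi^{j'},\qquad \varphi^j\le\varphi_1^{j'}\circ\varphi_2^{j'}.\tag{2}$$

**Lemma A.2.** *For each given sequent $\alpha\to\beta$, the clause $\alpha^0\le\beta^E$ has a resolution derivation of length $\sigma^{O(1)}$ from the axioms.*

*Proof.* We allow weakening and tautologies, and we reason under assumed literals by adding their negations to the clauses. Each induction below has polynomially many statements, each obtained by polynomially many inferences on a bounded number of atoms.

Fix $0\le h\le\nu$, and put $a=4Dh+D$, $\tau=a+D$ and $b=a+2D$. Assume
$$c_{\nu,h}^{\,4Dh}=1\quad\text{and}\quad c_{\nu,h+1}^{\,4D(h+1)}=0.\tag{$H_h$}$$

*Step 1: $y_i^b\le y_i^a$ for every $i$.* Assume further that $y_i^a=0$ and $y_i^b=1$. Write $\varphi^-=\varphi^{a-ht(\varphi)}$ and $\varphi^+=\varphi^{b+ht(\varphi)}$. Then $y_i^-=0$ and $y_i^+=1$, and the axioms give
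$$\varphi^-\le\varphi^+,\qquad\varphi^-\le\varphi_1^-\circ\varphi_2^-,\qquad\varphi_1^+\circ\varphi_2^+\le\varphi^+ .$$
In particular, $e_{s,g}^-$ is below the minus copy of each of its conjuncts. Anything below the plus copies of all its conjuncts is below $e_{s,g}^+$.

First, induction on $s$ gives
$$c_{s,g}^-\le c_{s,g'}^+\qquad(1\le g'\le g),\tag{3}$$
since $c_{s,g}^-\le c_{s-1,g}^-\vee e_{s,g-1}^-\le c_{s-1,g'}^+\vee e_{s,g'-1}^+\le c_{s,g'}^+$.

Next we show
$$c_{s,g}^-\le c_{s,g+1}^+\qquad(s\ge i,\ 0\le g\le\nu).\tag{4}$$

- For $g=0$, we have $1=y_i^+\le c_{i,1}^+\le\dots\le c_{s,1}^+$.
- For $g\ge1$ and $s=i$, we have $e_{i,g-1}^-\le y_i^-=0$. So $c_{i,g}^-\le c_{i-1,g}^-\le e_{i,g}^+\le c_{i,g+1}^+$, where the middle step uses (3) and $y_i^+=1$.
- For $g\ge1$ and $s>i$, (4) for $s-1$ places $e_{s,g-1}^-$ below each of $c_{s-1,1}^+,\dots,c_{s-1,g}^+$. It is also below $y_s^+$, and hence below $e_{s,g}^+$. So $c_{s,g}^-\le c_{s-1,g}^-\vee e_{s,g-1}^-\le c_{s-1,g+1}^+\vee e_{s,g}^+\le c_{s,g+1}^+$.

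For $s=\nu$ and $g=h$, (4) and the first axiom contradict $H_h$. This proves Step 1.

*Step 2: the definitions are exact at $\tau$.* We show by induction on $\varphi$ that the atoms $\varphi^j$ with $a+ht(\varphi)\le j\le b-ht(\varphi)$ are all equal. This range contains $\tau$. For variables, use Step 1 and the first axiom. For $\varphi=\varphi_1\circ\varphi_2$ and $j$ in the range,
$$\varphi_1^\tau\circ\varphi_2^\tau=\varphi_1^{j-1}\circ\varphi_2^{j-1}\le\varphi^j\le\varphi_1^{j+1}\circ\varphi_2^{j+1}=\varphi_1^\tau\circ\varphi_2^\tau .$$
In particular, $\varphi^\tau=\varphi_1^\tau\circ\varphi_2^\tau$.

*Step 3: following the proof.* Map a sequent $\Gamma\to\Delta$ to the clause with literals $\neg\varphi^\tau$ for $\varphi\in\Gamma$ and $\varphi^\tau$ for $\varphi\in\Delta$. Initial sequents become tautologies, structural rules become weakenings, and cuts become resolution steps. Each rule for $\wedge$ or $\vee$ takes at most two resolutions with the definitions from Step 2. We obtain $\alpha^\tau\le\beta^\tau$, and hence $\alpha^0\le\beta^E$.

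*Step 4: discharging $H_h$.* For every $h$ we have now derived
$$\neg\alpha^0\vee\beta^E\vee\neg c_{\nu,h}^{\,4Dh}\vee c_{\nu,h+1}^{\,4D(h+1)}.$$
The terms $c_{\nu,0}$ and $c_{\nu,\nu+1}$ compute the constants 1 and 0. Resolving these clauses in turn gives $\alpha^0\le\beta^E$. ∎

**Proof of Theorem 13.** Concatenate the derivations of Lemma A.2, and remove weakenings and tautologies in the usual way, passing to subclauses. The axioms hold when all atoms are 0 and when all are 1. So every remaining clause has the form $\bigwedge A\le\bigvee B$ for non-empty sets of atoms $A$ and $B$, and each target clause is trivial or is still derived. Let $S=\sigma^{O(1)}$ bound both the number of clauses and the number of atoms, and put $R=2S^2+1$.

*The networks.* Cut each list $Y_i$ into consecutive blocks, numbered from its small end. For $v=\varphi^j$ and $|s|\le R$, let $v[s]$ be an instance of $\varphi$ that takes its wires from the blocks numbered $(2R+1)j+R+s$. Fix an order on the atoms. Let $\bigwedge A[s]$ be the left-nested conjunction of such instances for $v\in A$, and define $\bigvee B[s]$ likewise. For a singleton, both mean $v[s]$.

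For every $|s|\le R$, we compute one copy of each $v[s]$. We also compute one copy of $\bigwedge A'[s]$ and $\bigvee B'[s]$ for all non-empty initial segments $A'$, $B'$ of the two sides of each clause. Each copy has its own network on fresh wires. There are polynomially many networks of polynomial size, so blocks of polynomial size suffice. This determines $J$.

By Proposition 12, the following are known.

- Each axiom, with each atom $v$ replaced by any $v[s]$.
- Each of our terms at offset $s$ is at most the same term at a larger offset.
- If $A''$ extends the segment $A'$ by $v$, then $\bigwedge A''[s]\le\bigwedge A'[s+1]\wedge v[s+1]$ and $\bigwedge A'[s]\wedge v[s]\le\bigwedge A''[s+1]$. The dual inequalities hold for disjunctions.

*Two derived rules.* The following rules and their duals need only 3-clauses, as long as the offsets stay in $[-R,R]$.

(E) If $v\in A$, then $\bigwedge A[s]\le v[s+S]$.

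(I) If $x,x'$ are wires, and for each $v\in A$ either $x\le v[s]$ or $x'\le v[s]$ is known, then $x\wedge x'\le\bigwedge A[s+S]$.

Rule (E) is a chain of binary clauses. For (I), use induction on initial segments, raising the offset by one at each step. Suppose we have $x\wedge x'\le t$ for one segment, and the known clause $t\wedge v[s']\le t'$ for the next, where $s'\ge s$. If, say, $x\le v[s']$, resolve first to get $t\wedge x\le t'$, and then to get $x\wedge x'\le t'$.

*Following the derivation.* Put $s_i=2S(S-i)+1$. For the $i$-th clause $\bigwedge A\le\bigvee B$, we derive $x\le z$, where
$$x=\bigwedge A[s_i],\qquad z=\bigvee B[-s_i].$$
By (E) and its dual, $x\le v[s_i+S]$ for $v\in A$, and $v[-s_i-S]\le z$ for $v\in B$.

If the clause is an axiom, it is known for these copies. Resolving its literals with the binary clauses just obtained gives $x\le z$.

Otherwise it is a resolvent on some atom $u$. Put $x'=u[0]$. Let the premise in which $u$ is negative be $\bigwedge A_1\le\bigvee B_1$, with number $i_1<i$. Then $A_1\subseteq A\cup\{u\}$, $B_1\subseteq B$, and $s_{i_1}\ge s_i+2S$. Rule (I), the inductive hypothesis and the dual of (I) give
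$$x\wedge x'\le\bigwedge A_1[s_{i_1}]\le\bigvee B_1[-s_{i_1}]\le z .$$
Dually, the other premise gives $x\le x'\vee z$. Resolving on $x'$ gives $x\le z$.

All this takes polynomially many resolution steps on 3-clauses, and one *resolve* action suffices for each. For a target clause, $x$ and $z$ are the required instances. For a trivial target, any instances will do. ∎

**Proof of Proposition 14.** Put $N=M^2$ and $B=\lfloor\ell/M\rfloor$. From the large end of each list, cut $M$ consecutive segments of $B$ wires. Segment $i\in\{0,\dots,M-1\}$ of list $j\in\{1,\dots,M\}$ is *column* $iM+j$. Every wire of column $p+M$ is thus known to be at most every wire of column $p$.

Apply Theorem 13 to all the sequents of Proposition 11, which gives $J=M^{O(1)}$. For $C$ large enough, $B>J$. Let $Y_p$ be the $J$ smallest wires of column $p$. The other wires of the columns form $B-J$ *rows*, the $j$-th row taking the $j$-th largest wire of each column.

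Run by height a copy of $A_N$ on every row, together with the networks of Theorem 13. Then apply the *resolve* actions of that theorem. By Proposition 12, the outputs $T_p(r)$, as $r$ ranges over the rows, form a list $Z_p$.

Let $q\ge p+M$, and let $\alpha\to\beta$ be the sequent for $p$ and $q$. The $i$-th entry of a row is at least every wire of $Y_i$, and for $i>M$ it is at most every wire of $Y_{i-M}$. So $T_q(r)\preceq\alpha^*$ and $\beta^*\preceq T_p(r')$ for all rows $r,r'$. Hence each link of
$$T_q(r)\le\alpha^*\le\beta^*\le T_p(r')$$
is known. After two more *resolve* actions, every wire of $Z_q$ is known to be at most every wire of $Z_p$.

For $0\le i<M$, merge $Z_{iM+1},\dots,Z_{iM+M}$ into a list $V_i$. These are the $M$ merges in the statement. If $i'\ge i+2$, every wire of group $i'$ is known to be at most every wire of group $i$. This survives a comparator within a group, since each regressed clause contains another such inequality. So $V_0,V_2,\dots$ together form a list, and so do $V_1,V_3,\dots$. Using Propositions 6 and 8, merge these two lists, sort the at most $NJ+M^2$ wires outside the rows, and merge them in.

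The rows and the two final merges cost $O(M\ell\log\ell)$ actions. Theorem 13 and the sorting of the leftover wires cost $M^{O(1)}$, which is at most $\ell$ for $C$ large enough. ∎

**Proof of Theorem 15.** Let $\gamma(m)$ be the least number of actions per wire that suffices to merge any $2^m$ lists of a common length at most $2^{Cm}$. By Propositions 6 and 8, $\gamma(1)=O(1)$.

For $m\ge2$, put $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$. Merge the lists in groups of $2^{m_1}$, and then merge the $2^{m_2}$ results. Each of these tasks concerns $2^{m_i}$ lists of a common length at most
$$2^{(C+1)m}\le2^{3(C+1)m_i}.$$
At most $3(C+1)$ rounds of Proposition 14 bring the length down to at most $2^{Cm_i}$. Each round costs $O(m)$ actions per wire, and its subproblems use disjoint wires. Therefore
$$\gamma(m)\le\gamma(m_1)+\gamma(m_2)+O(m),$$
and so $\gamma(m)=O(m\log m)$.

Single wires are lists, so $n=2^m$ wires can be made into one list with $O(n\log n\log\log n)$ actions. For general $n$, split the wires according to the binary expansion of $n$ and sort each part. Merging the parts from smallest to largest takes $O(n\log n)$ further actions. Finally, rename the wires throughout the plan so that the resulting order is the goal order. ∎

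**Proof of Corollary 16.** Take the comparators of the plan in Theorem 15. By induction along the plan, each clause $c$ with $K[c]$ true has a derivation of width at most 5 on the current variables. For *resolve*, and for comparators that do not touch $c$, this is immediate. Otherwise, $c$ follows from derived subclauses of its regression and the gate clauses for the outputs that it mentions. Together these involve at most five variables, so the completeness of resolution gives the step. There are only polynomially many clauses of width 5. ∎
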